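# STOCHASTIC AND DYNAMIC VEHICLE ROUTING WITH CAPACITATED VEHICLES: THE HEAVY TRAFFIC CONSTANT IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dynamic traveling repairman problem in $\mathbb R^d$ when a vehicle must return to a depot after at most $q\ge2$ services. Arrivals form a renewal process, interarrival and service times have finite variance, and locations have a continuous positive density on a compact region. In heavy traffic the optimal system time is known up to a constant factor $\kappa^d$. For large $d$, the lower bound and the tour partitioning policy of Bertsimas and van Ryzin place $\kappa$ between $1/3$ and $1-1/q$ times $\sqrt{d/2\pi e}$. We prove that the correct multiplier is

$$g(q)=\frac{2}{q^2}\sum_{k=1}^{q-1}\sqrt{k(q-k)},$$

with an error $O(\log d/d)$ that is uniform in $q$. This multiplier equals $1/2$ at $q=2$ and tends to $\pi/4$. In the plane we improve the lower bound on the system time for every $q\ge4$, by a factor exceeding $2.8$ for large $q$. An example shows that the earlier planar bound fails at $q=2$ if all non-anticipating policies are allowed.

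DYNAMIC VEHICLE ROUTING; CAPACITY; LOWER BOUNDS; RANDOM MATCHING

AMS SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 60K25, 90B06

## 1. Introduction

A fleet that collects goods on request must bring them back to a depot, and each vehicle can hold only a few loads. Near saturation, almost all driving consists of trips to and from the depot. This part is unavoidable, and together with the on-site work it fixes the largest sustainable arrival rate. Delay is governed by the small remainder, the local travel, which can be reduced only by letting demands accumulate.

The two kinds of travel interact. A vehicle that serves demands while moving away from the depot, or while returning to it, covers part of its long haul during its local travel. We determine how much this interaction can save in high dimensions, and we bound the saving in the plane.

**1.1. The capacitated dynamic traveling repairman problem.** Bertsimas and van Ryzin introduced the dynamic traveling repairman problem (DTRP) in [2], added a capacity $q$ in [3], and treated general distributions in [4]. With notation defined in Section 2, their results give the optimal system time the heavy traffic form

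$$\kappa^d\,\frac{\lambda^{d-1}\,\Xi}{m^dv^d\,\bigl(1-\rho-2\lambda\bar r/(mvq)\bigr)^d},$$

where $\Xi$ depends on the density of locations and $\kappa$ is known only within bounds.

In the plane, Theorems 7 and 8 of [4] state that

$$\kappa^2\ge\frac{4}{81\pi}\Bigl(1+\frac1q\Bigr)^2.\tag{1}$$

Cutting traveling salesman tours into routes, as in Haimovich and Rinnooy Kan [10], gives $\kappa^2\le\beta^2(1-1/q)^2/2$, where $\beta\approx0.72$ is the TSP constant [1]. For large $q$ these bounds differ by a factor of about $16.5$.

Section 7.2 of [4] turns to large $d$. Using Rhee's theorem [14], it shows that for uncapacitated vehicles both bounds on $\kappa$ are asymptotic to $\sqrt{d/2\pi e}$. With a capacity this agreement is lost: the lower bound is multiplied by $1/3$ and the upper bound by $1-1/q$.

We know of no later work that narrows these gaps; see [6] for a survey and [7] for recent references. The closest ideas come from static routing in the plane. Daganzo [8] derived an approximate cost formula from delivery zones elongated toward the depot. Bompadre, Dror and Orlin [5], Mathieu and Zhou [12], and Nie and Zhou [13] proved lower bounds combining radial and local cost. It is also shown in [12] that serving customers on the way can beat tour partitioning when the capacity is the square root of the number of customers.

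**1.2. Overview and contribution of this paper.** Our main result, Theorem 7, is that the factor $1/3$ can be raised to $g(q)$ and no further. As in [4], the heavy traffic limit is taken before $d\to\infty$, and it is $\kappa$ that is determined asymptotically. The system time itself is determined within a factor polynomial in $d$, whereas the earlier gap was exponential in $d$.

The starting point is an identity in Section 2 that assigns each leg of a route an asymmetric cost depending on the load of the vehicle. In Section 3 we bound these costs from below for every non-anticipating policy. One inequality counts nearby pairs of demands and extends the nearest-neighbor argument of [4]. A second counts whole routes, using the first moment method. In the plane they reduce the guarantee for tour partitioning to about $8.4$ uniformly in $q$, and to about $5.7$ for large $q$. We do not determine the planar constant.

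In Section 4 we construct policies that attain $g(q)$ in high dimensions, using a matching theorem of Talagrand [15]. Section 5 compares the bounds and gives the example for $q=2$. Section 6 transfers the results to static routing, and Section 7 concludes.

## 2. Notation and definitions

**2.1. Problem definition.** Let $d\ge2$ and $q\ge2$. There are $m$ vehicles with maximum speed $v$. They start at a depot at the origin, and the system is initially empty. We assume the following.

1. The region $\mathcal A\subset\mathbb R^d$ is compact and its boundary has measure zero.
2. Demand $i$ arrives at time $t_i=(\alpha_1+\dots+\alpha_i)/\lambda$, where the $\alpha_i$ are i.i.d. and positive, with mean 1 and finite variance.
3. The on-site service times $s_i$ are i.i.d. with mean $\bar s$ and finite variance.
4. The locations $X_i$ are i.i.d. with a density $f$ that is continuous and positive on $\mathcal A$.
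5. These three sequences are independent.

A *route* is the activity of a vehicle between consecutive visits to the depot. It may serve at most $q$ demands, and it is *full* if it serves exactly $q$. A policy may use the whole past and independent randomization. Vehicles may wait or change course anywhere.

Write $\bar r=E|X_1|$, $R=\max_{x\in\mathcal A}|x|$ and $\rho=\lambda\bar s/m$. The spare distance per demand is

$$\Delta=\frac{mv}{\lambda}-v\bar s-\frac{2\bar r}{q}=\frac{mv}{\lambda}\Bigl(1-\rho-\frac{2\lambda\bar r}{mvq}\Bigr).$$

*Heavy traffic* means that $\lambda$ increases so that $\Delta\downarrow0$, with all other data fixed.

Let $T_i$ be the system time of demand $i$. We use two criteria,

$$T_B=\limsup_n\frac1n\sum_{i\le n}E[T_i],\qquad T_U=\sup_{\mathcal S}\,\limsup_n\frac1n\sum_{i\le n}E[T_i\mid X_i\in\mathcal S],$$

where $\mathcal S$ ranges over Borel sets of positive probability. The first permits spatial bias. The second equals the mean system time when a policy is spatially unbiased in the sense of [4], so lower bounds on $T_U$ apply to such policies. Our upper bounds on $T_U$ do not assert exact unbiasedness. The corresponding functionals of $f$ are

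$$\Xi_B=\Bigl(\int f^{d/(d+1)}\Bigr)^{d+1},\qquad \Xi_U=\Bigl(\int f^{1-1/d}\Bigr)^{d}.$$

For either criterion let $T^*$ be the infimum over policies, and define

$$\kappa_-=\liminf_{\Delta\downarrow0}\bigl(\lambda\Delta^dT^*/\Xi\bigr)^{1/d},\qquad \kappa_+=\limsup_{\Delta\downarrow0}\bigl(\lambda\Delta^dT^*/\Xi\bigr)^{1/d}.$$

Statements about $\kappa_\pm$ apply to both criteria unless we say otherwise.

We write $\omega_d$ for the volume of the unit ball. Comparison with a cylinder and a double cone gives $1/2\le\omega_{d-1}/\omega_d\le d/2$. We also use two classical bounds.

- (Kingman [11].) A random walk with increments of mean $-a<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/2a$.
- (Few [9].) Any $n$ points in a cube of side $a$ lie on a path of length at most $A_d\,a\,n^{1-1/d}$, where $A_d$ depends only on $d$.

**2.2. The excess of a route.** The *excess* of a route serving $x_1,\dots,x_j$, in this order, is its length minus the radial cost $(2/q)\sum_i|x_i|$ of [10]. Its $k$th *leg* is $z_k=x_{k+1}-x_k$. Put

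$$w_k=\frac{2k}{q}-1\quad(1\le k<q),\qquad\text{so that}\qquad g(q)=\frac1q\sum_{k=1}^{q-1}\sqrt{1-w_k^2}.$$

**Lemma 1.** *A route that is not full has excess at least $(2/q)\max_i|x_i|$. A full route has excess at least*

$$\sum_{k=1}^{q-1}\Bigl(|z_k|+w_k\bigl(|x_{k+1}|-|x_k|\bigr)\Bigr),\tag{2}$$

*with equality for straight-line travel. The $k$th summand lies between $2|z_k|/q$ and $2|z_k|$.*

*Proof.* Every route has length at least $2\max_i|x_i|$, which gives the first claim. Summation by parts gives

$$\sum_kw_k\bigl(|x_{k+1}|-|x_k|\bigr)=|x_1|+|x_q|-\frac2q\sum_i|x_i|,$$

and hence (2). The last claim follows from $|w_k|\le1-2/q$. ∎

For $z=(\xi,y)\in\mathbb R\times\mathbb R^{d-1}$, we call $\xi$ the *radial* part and $y$ the *lateral* part. Define

$$c_k(z)=|z|+w_k\xi.$$

Under these costs, outward movement is discounted in the first half of a route and inward movement in the second half.

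**2.3. Meshes.** Let $0<\eta<1/(2q)$. An *$\eta$-mesh* is a finite partition of $\mathcal A$, up to a null set, into cells $C$ of positive volume $|C|$ and diameter at most $\eta$. The cells are of two kinds.

- A *regular* cell is a cube that avoids the origin and on which $\max f\le(1+\eta)\min f$. It has an edge direction $e_C$ with $\bigl|x/|x|-e_C\bigr|\le\eta$ for all $x\in C$.
- Each remaining cell $C$ lies in a cube $\tilde C$, and these cubes have total volume at most $\eta$.

To obtain a mesh, start with a fine grid. The grid cubes that meet $\partial\mathcal A$ or lie near the origin have small total volume. Fill every other grid cube in $\mathcal A$, apart from a thin margin, with much smaller cubes aligned with the direction of its center. Then cut what remains along a still finer grid.

Write $p_C=P(X_1\in C)$. In a regular cell we use orthonormal coordinates with first axis $e_C$. The gradient of $|x|$ is within $\eta$ of $e_C$, and $c_k(z)\ge2|z|/q$. Therefore, for a full route with all its stops in one regular cell, the sum (2) lies between

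$$(1-q\eta)\sum_kc_k(z_k)\quad\text{and}\quad(1+q\eta)\sum_kc_k(z_k).\tag{3}$$

## 3. Heavy traffic lower bounds

We first prove a geometric inequality for a finite sample and then apply it to policies. The resulting bound contains a penalty function, which we choose in Section 3.3.

Let $\chi:\mathbb R^d\to[0,\infty)$ be even, measurable and bounded, with bounded support. For $\tau>0$ put $Z_k=\int e^{-(c_k+\chi)/\tau}dz$. Define

$$K_0(\chi)=\frac1q\sum_{k=1}^{q-1}\inf_z\,(c_k+\chi)(z)-\int\chi,$$

$$K_\tau(\chi)=-\frac\tau q\Bigl(\sum_{k=1}^{q-1}\log Z_k+2+2\log q\Bigr)-\int\chi.$$

Let $K(d,q)$ be the supremum of $K_\tau(\chi)$ over $\tau\ge0$ and $\chi$.

**3.1. Preliminary lemmas.** Fix a mesh and a number $0<\delta<1$. Consider $X_1,\dots,X_n$, a random family of routes serving disjoint subsets of these points, and random sets $W_i\subseteq\{1,\dots,i-1\}$. Assume that:

- (a) $X_i$ is independent of $(W_i,X_1,\dots,X_{i-1})$;
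- (b) $W_i$ contains every $j<i$ that shares a route with an index at least $i$;
- (c) the expected total excess and the expected number of unrouted points are both at most $n\delta$.

For a regular cell $C$ put

$$W_i(C)=\{j\in W_i:X_j\in C\},\qquad N_C=\frac1n\sum_{i\le n}E|W_i(C)|,\qquad \nu_C=\frac{(1+\eta)(N_C+1)}{|C|}.$$

Fix such a cell. Call a route *good* if it is full and has all its stops in $C$. Let $M$ be the number of good routes, and $B$ the number of points of $C$ that are not on one. For legs of good routes write $\hat z_k=\nu_C^{1/d}z_k$, and let $\sum^*$ denote summation over all these legs. In this subsection $o(1)$ refers to $\delta\to0$, uniformly in $n$, in the routes and in the sets $W_i$.

**Lemma 2.** *We have $qE[M]+E[B]=np_C$ and $E[B]=O(n\sqrt\delta)$. Moreover,*

$$E\sum\nolimits^*\chi(\hat z_k)\le np_C\int\chi.$$

*Proof.* The identity counts the points in $C$. The expected number of points that are unrouted or within $\sqrt\delta$ of $\partial C$ is $O(n\sqrt\delta)$. By Lemma 1, any other point counted by $B$ lies on a route of excess at least $2\sqrt\delta/q$. Excesses are non-negative, so (c) bounds the expected number of such routes by $nq\sqrt\delta/2$.

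If a leg of a good route joins indices $j<i$, then $j\in W_i(C)$ by (b). We have $f\le(1+\eta)p_C/|C|$ on $C$, and $\chi$ is even. Hence (a) gives

$$E\sum\nolimits^*\chi(\hat z_k)\le nN_C\,\frac{(1+\eta)p_C}{|C|}\,\frac1{\nu_C}\int\chi\le np_C\int\chi.\qquad∎$$

Lemma 2 limits the supply of cheap legs. The next lemma accounts for the need to join them into paths.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_{q-1}$ be probability densities on $\mathbb R^d$ with locally bounded logarithms. Then*

$$E\sum\nolimits^*\log\varphi_k(\hat z_k)\le np_C\Bigl(\frac{2+2\log q}{q}+o(1)\Bigr).$$

*Proof.* Put $a=N_C+1$ and condition on $I=\{i:X_i\in C\}$. A *pattern* $\pi$ is a set of disjoint ordered $q$-tuples from $I$. Let $L(\pi)$ be the product of $a\,\varphi_k(\hat z_k)$ over all legs of its tuples. The points indexed by $I$ are independent, with densities at most $\nu_C/a$. Integrating out each tuple from its last point backwards gives $E[L(\pi)\mid I]\le1$ for every fixed $\pi$.

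We assign weights to patterns by an auxiliary experiment. Go through $I$ in increasing order and discard each index with probability $\sqrt\delta$. An index that is kept joins a pool with probability $1-1/q$. Otherwise it takes a uniformly random position in a new tuple, and the other positions are filled by uniform draws without replacement from the pool. The experiment fails if the pool is too small for this, or if it is non-empty at the end. Let $Q(\pi)$ be the probability of success with outcome $\pi$. Then $\sum_\pi Q(\pi)\le1$.

Let $\pi^*$ be the pattern of the good routes. By Jensen's inequality,

$$E\log\bigl(Q(\pi^*)L(\pi^*)\bigr)\le\log E\sum_\pi Q(\pi)L(\pi)\le0.\tag{4}$$

We have

$$Q(\pi^*)=\delta^{B/2}(1-\sqrt\delta)^{qM}\bigl[(1-1/q)^{q-1}q^{-2}\bigr]^M\big/\,\Pi,$$

where $\Pi$ is the product of the pool sizes just before the draws. The pool size moves by unit steps from zero back to zero. Thus $\Pi$ is also the product of the pool sizes just after the $(q-1)M$ additions. By (b), the size just after $i$ is added is at most $1+|W_i(C)|$. Using $\log x\le\log a-1+x/a$ and then (a), we obtain

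$$E\log\Pi\le(q-1)E[M](\log a-1)+\frac1aE\sum_{i\in I}\bigl(1+|W_i(C)|\bigr)=(q-1)E[M](\log a-1)+np_C.$$

Since $(1-1/q)^{q-1}\ge1/e$, Lemma 2 now gives

$$-E\log Q(\pi^*)\le(q-1)E[M]\log a+np_C\,\frac{2+2\log q}{q}+O\bigl(n\sqrt\delta\log(1/\delta)\bigr).$$

Substitute this in (4). The terms containing $\log a$ cancel, and the lemma follows. ∎

**Lemma 4.** *For fixed $\tau\ge0$ and $\chi$,*

$$\delta\ge(1-q\eta)\bigl(K_\tau(\chi)-o(1)\bigr)\sum_{C\text{ regular}}p_C\,\nu_C^{-1/d}.$$

*Proof.* In each regular cell,

$$E\sum\nolimits^*(c_k+\chi)(\hat z_k)\ge np_C\Bigl(K_\tau(\chi)+\int\chi-o(1)\Bigr).$$

For $\tau=0$ this follows from $E[M]=np_C(1/q-o(1))$. For $\tau>0$ use, in addition, Lemma 3 with $\varphi_k=e^{-(c_k+\chi)/\tau}/Z_k$. Subtract the bound of Lemma 2 and multiply by $\nu_C^{-1/d}$. Then sum over the cells and apply (3) and (c). ∎

**3.2. A lower bound for all policies.**

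**Theorem 1.** *Under the assumptions of Section 2.1, $\kappa_-\ge K(d,q)$.*

*Proof.* Fix a mesh, a pair $(\tau,\chi)$ with $K_\tau(\chi)>0$, and a policy. Since $T_B\le T_U$, we may assume $T_B<\infty$. Take the routes that end before $t_{n+1}$. Let $W_i$ consist of the demands $j<i$ that do not belong to a route ending before $t_i$. Then (a) and (b) hold, and the unrouted demands are those in $W_{n+1}$.

Let $H_j$ be the number of arrivals in $(t_j,t_j+T_j]$. Then

$$H_j\le(1+\eta)\lambda T_j+\sup_{l\ge0}\bigl(l-(1+\eta)(\alpha_{j+1}+\dots+\alpha_{j+l})\bigr),$$

and the supremum has finite mean by Kingman's bound. At most $mq$ members of $W_i$ have already been served. Consequently

$$N_C\le(1+\eta)\lambda p_C\,\frac1n\sum_{j\le n}E[T_j\mid X_j\in C]+O(1),\tag{5}$$

where the last term does not depend on $n$, $\lambda$ or the policy.

We next check (c). The same argument shows that $\sum_{i\le n}E|W_i|=O(n)$ as $n\to\infty$. Since $|W_i|$ increases by at most one at each step, $|W_n|^2\le2\sum_{i\le n}|W_i|$. Hence $E|W_n|=O(\sqrt n)$. By the Cauchy–Schwarz inequality, the unrouted demands have expected total service time $o(n)$. The selected routes take total time at most $mt_{n+1}$, so their expected total excess is at most $n\Delta+o(n)$. Thus (c) holds with $\delta=(1+\eta)\Delta$ for large $n$.

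For the criterion $T_U$, inequality (5) gives $\nu_C\le(1+\eta)^2(\lambda T_U+O(1))\,p_C/|C|$ for large $n$. With sums over regular cells,

$$\Bigl(\sum p_C\nu_C^{-1/d}\Bigr)^d\ge\frac{\bigl(\sum p_C^{1-1/d}|C|^{1/d}\bigr)^d}{(1+\eta)^2(\lambda T_U+O(1))}.$$

For $T_B$, it gives $\sum|C|\nu_C\le(1+\eta)^2(\lambda T_B+O(1))$. By Hölder's inequality,

$$\Bigl(\sum p_C\nu_C^{-1/d}\Bigr)^d\ge\frac{\bigl(\sum p_C^{d/(d+1)}|C|^{1/(d+1)}\bigr)^{d+1}}{(1+\eta)^2(\lambda T_B+O(1))}.$$

Insert either bound in Lemma 4. The errors are uniform over policies, so we may take the infimum and let $\Delta\downarrow0$. Finally let $\eta\downarrow0$. The two numerators tend to $\Xi_U$ and $\Xi_B$, which gives $\kappa_-\ge K_\tau(\chi)$. ∎

**3.3. Explicit bounds.** In high dimensions it suffices to penalize a cylinder around the radial axis.

**Theorem 2.** *For all $d\ge2$ and $q\ge2$,*

$$K(d,q)\ge(d^2\omega_{d-1})^{-1/d}\Bigl(g(q)-\frac2d\Bigr).$$

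*Proof.* Put $u=(d^2\omega_{d-1})^{-1/d}$. Let $\chi=u$ on the cylinder $|y|\le u$, $|\xi|\le du/2$, and let $\chi=0$ elsewhere. Then $\int\chi=u/d$.

Write $a_k=\sqrt{1-w_k^2}$. There are three cases.

- On the cylinder, $c_k+\chi\ge u$.
- If $|y|>u$, then $c_k\ge a_ku$, because $|z|\ge|w_k\xi|+a_k|y|$ by the Cauchy–Schwarz inequality.
- If $|\xi|>du/2$, then $c_k\ge(1-|w_k|)du/2\ge a_k^2du/4\ge(a_k-1/d)u$.

Thus $\inf(c_k+\chi)\ge(a_k-1/d)u$, and $K_0(\chi)\ge u(g(q)-2/d)$. ∎

**Theorem 3.** *In the plane:*

*(i) $K(2,2)^2\ge1/(18\pi)$;*

*(ii) $K(2,q)^2\ge\frac5{162}(1-q^{-2})^3$ for every $q\ge2$;*

*(iii) $K(2,q)>0.213$ for all sufficiently large $q$.*

*Proof.* (i) For $\chi=(u-|z|)^+$ we have $K_0(\chi)=u/2-\pi u^3/3$. Take $u^2=1/(2\pi)$.

(ii) Let $\chi=(u/2+\xi^2/(2u)-|z|)^+$ for $|\xi|\le u$, and $\chi=0$ otherwise. For $|\xi|\le u$,

$$c_k+\chi\ge\frac u2+\frac{\xi^2}{2u}+w_k\xi\ge\frac u2(1-w_k^2).$$

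For $|\xi|>u$ the same bound follows from $c_k\ge(1-|w_k|)u$. When $u=1$, the function $\chi$ is positive for $|y|<(1-\xi^2)/2$, and its integral over $y$ is $(1-\xi^4)/4+\xi^2\log|\xi|$. Hence in general $\int\chi=8u^3/45$, and

$$K_0(\chi)\ge\frac u3(1-q^{-2})-\frac{8u^3}{45}.$$

Take $u^2=\frac58(1-q^{-2})$.

(iii) Take $\tau=0.075$ and $\chi=(4\tau-|z|)^+$, so that $\int\chi=0.009\pi$. In polar coordinates $Z_k=2\pi\tau^2\zeta(w_k)$, where

$$\zeta(w)=\sum_{j\ge0}\frac{w^{2j}}{4^j\,j!^2}\int_0^\infty r^{2j+1}e^{-\max(r,4)}\,dr=\sum_{j\ge0}\frac{(2j+1)!}{4^j\,j!^2}(1-\epsilon_j)\,w^{2j}.$$

Here $\epsilon_j$ is the probability that a Poisson variable of mean 4 exceeds $2j+2$. The first four values are at least $0.7618$, $0.3711$, $0.1106$ and $0.0213$. Without the factors $1-\epsilon_j$, the series sums to $(1-w^2)^{-3/2}$. Therefore

$$\int_0^1\zeta(w)(1-w^2)^2dw\le\frac\pi4-\frac{8\epsilon_0}{15}-\frac{4\epsilon_1}{35}-\frac{\epsilon_2}{21}-\frac{5\epsilon_3}{198}<0.331.$$

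Since $\int_0^1\log(1-w^2)\,dw=2\log2-2$, Jensen's inequality gives

$$\int_0^1\log\zeta\le\log0.331+4-4\log2<0.122.$$

The function $\log\zeta$ is integrable and monotone in $|w|$, so its Riemann sums converge. Thus

$$\lim_{q\to\infty}K_\tau(\chi)\ge-\tau\bigl(\log(2\pi\tau^2)+0.122\bigr)-0.009\pi>0.2132.\qquad∎$$

*Remark.* The ratio of (ii) to (1) is $\frac{5\pi}8(1-1/q)^3(1+1/q)$, which exceeds 1 for every $q\ge4$. For large $q$, part (iii) improves (1) by a factor exceeding $2.88$.

## 4. Heavy traffic policies

Take $n$ independent uniform points in $[0,1]^d$. Let $F_n$ be the least total cost of $\lfloor n/q\rfloor$ disjoint ordered $q$-tuples, where a tuple costs $\sum_kc_k(z_k)$. Define

$$\Psi(d,q)=\limsup_n\,n^{1/d-1}E[F_n].$$

Few's bound shows that $\Psi$ is finite. We first convert any bound on $\Psi$ into a policy, and then bound $\Psi$ in high dimensions.

**4.1. A batching policy.** Fix a mesh. Among $P$ consecutive demands consider those in $C$, and let $Y_C(P)$ be the least total excess of routes serving them. Cutting Few's path into routes, at most one of which is not full, gives $Y_C(P)=O(P^{1-1/d})$ deterministically. Moreover,

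$$E[Y_C(P)]\le(\psi_C+o(1))P^{1-1/d}\quad\text{as }P\to\infty,\tag{6}$$

where

$$\psi_C=\begin{cases}\bigl((1+q\eta)\Psi+2A_d\eta^{1-1/d}\bigr)\,p_C^{1-1/d}|C|^{1/d}&\text{if $C$ is regular,}\\[2pt] 2A_d\,p_C^{1-1/d}|\tilde C|^{1/d}&\text{otherwise.}\end{cases}$$

To see this for a regular cell, write the conditional law of a location as a mixture in which the uniform law has weight at least $1-\eta$. Route the uniform points using $F_n$ and (3), and the others using Few's bound. For the remaining cells use Few's bound alone. Jensen's inequality handles the random numbers of points.

Let $h$ be a positive function on $\mathcal A$ that is constant on the cubes of some fixed grid. Let $h_C$ be its value at a point of $C$. Then

$$\sum_Ch_C^{-1/d}\psi_C\longrightarrow\Psi\int h^{-1/d}f^{1-1/d}\quad\text{as }\eta\downarrow0.\tag{7}$$

The following policy serves small regions in batches, as in [3] and [4]. We stagger the releases so that the queue of batches can be bounded directly.

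*The staggered batch policy.* Let $h_1,\dots,h_J$ be the values of $h$. A cell has class $j$ if $h_C=h_j$. Define $\Lambda$ and the periods $P_j$ by

$$\Lambda^{-1/d}\sum_Ch_C^{-1/d}\psi_C=(1-2\eta)\Delta,\qquad P_j=\lceil\Lambda h_j\rceil.\tag{8}$$

A cell $C$ of class $j$ releases its accumulated demands at each arrival whose index is congruent to $o_C$ modulo $P_j$. The offsets $o_C$ are specified in the proof below. Batches are served one at a time, in order of release, by routes of least total length. Each vehicle takes a new route of the current batch as soon as it is free.

**Theorem 4.** *Under the assumptions of Section 2.1, $\kappa_+\le2^{-1/d}\Psi(d,q)$.*

*Proof.* Fix $h$ and the mesh, and let $\Delta\downarrow0$, so that $\Lambda$ has order $\Delta^{-d}$. Pad the first batch of each cell with fictitious demands, so that its batches are i.i.d. A batch is completed within time

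$$D=\frac1m\Bigl(\sum s_i+\frac{\text{total route length}}{v}\Bigr)+\frac{2qR}{v}+q\max s_i,$$

where the sum and maximum range over the batch. It suffices to analyze a single-server queue with these durations.

For a cell of class $j$ put $\varrho_C=E[D_C]/P_j$. The maximum of $P$ service times has mean $o(\sqrt P)$ and second moment $O(P)$. By (6) and (8), for small $\Delta$,

$$\sum_C\varrho_C\le\frac1\lambda-\sigma,\qquad\text{where }\sigma=\frac{\eta\Delta}{mv}.$$

The service and radial parts of $D_C$ have variance $O(\Lambda)$, and its excess part is $O(\Lambda^{1-1/d})$. Hence $\operatorname{Var}D_C=O(\Lambda^{2-2/d})$.

List the cells of class $j$ in any order, and let $\varrho_j$ be the sum of their values $\varrho_C$. Set

$$o_C=\Bigl\lfloor\frac{P_j}{\varrho_j}\sum_{C'\text{ before }C}\varrho_{C'}\Bigr\rfloor.$$

Before rounding, a release from $C$ is followed by the next release of its class after $E[D_C]/\varrho_j$ indices. In any $L$ consecutive indices, class $j$ therefore releases mean work at most $\varrho_jL+\max_CE[D_C]$.

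The workload just after arrival $n$ is

$$V_n=\max_{l\le n}\bigl(\text{work released at indices }l,\dots,n\;-\;(t_n-t_l)\bigr).$$

Center the batch durations and the interarrival times. Divide the drift $\sigma$ into equal parts $\sigma'$, one for each cell and one for the arrival process. A window containing $r$ releases of a class $j$ cell has length at least $(r-1)P_j$. By Kingman's bound, the centered durations of that cell contribute at most

$$\sigma'P_j+\frac{\operatorname{Var}D_C}{2\sigma'P_j}=O(\Lambda^{1-1/d})$$

to $E[V_n]$. The arrival process contributes $O(\Lambda^{1/d})$. Since $p_C=O(\eta^d)$,

$$\sup_nE[V_n]\le J\max_CE[D_C]+o(\Lambda)=\bigl(O(\eta^d)+o(1)\bigr)\Lambda,$$

where the constant in $O(\eta^d)$ does not depend on the mesh.

Replacing $X_i$ by a fixed location increases at most one batch duration, and by at most $(q+1)s_i+2R/v$. The bound on $E[V_n]$ therefore also holds conditionally on $X_i=x$, uniformly in $x$. Averaged over $i$, a demand in a class $j$ cell waits $(P_j-1)/2$ interarrival times for release. Its mean system time, given its location, is thus at most

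$$\frac\Lambda\lambda\Bigl(\frac{h_j}2+O(\eta^d)+o(1)\Bigr).$$

Let $\Delta\downarrow0$ and then $\eta\downarrow0$. With $h=1$, relations (7) and (8) give $\limsup\lambda\Delta^dT_U^*\le\Psi^d\Xi_U/2$. For general $h$ they give

$$\limsup\lambda\Delta^dT_B^*\le\frac{\Psi^d}2\Bigl(\int h^{-1/d}f^{1-1/d}\Bigr)^d\int hf.$$

Letting $h$ tend uniformly to $f^{-1/(d+1)}$ turns the right side into $\Psi^d\Xi_B/2$. ∎

*Remark.* Cut an optimal tour into $q$-tuples at a uniformly random offset. Since $\sum_kw_k=0$, the radial terms cancel in expectation. Theorem 4 then recovers the tour partitioning bound

$$\kappa_+\le2^{-1/d}(1-1/q)\,\beta(d),\tag{9}$$

where $\beta(d)$ is the TSP constant in $\mathbb R^d$.

**4.2. Routes from matchings between layers.** The proof of Theorem 2 indicates what good legs look like. Their lateral parts have a common length $u$, and equality holds in the Cauchy–Schwarz step when $\xi=-uw_k/\sqrt{1-w_k^2}$. We obtain such legs by slicing the sample into thin layers and matching layers at prescribed radial distances. The lateral parts are controlled by the following theorem, stated here for the Euclidean norm.

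**Theorem 5** (Talagrand [15]). *Let $\mathcal M_N$ be the least total length of a perfect matching between two independent uniform samples of size $N$ in $[0,1]^D$, where $D\ge3$. There is a universal constant $A$ such that, almost surely,*

$$\limsup_N\,N^{1/D-1}\mathcal M_N\le\omega_D^{-1/D}\Bigl(1+A\frac{\log D}{D}\Bigr).$$

Moving one point changes $\mathcal M_N$ by at most $\sqrt D$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal M_N=O(N)=o(N^{2-2/D})$, so the same bound holds for $E[\mathcal M_N]$.

Take $D=d-1$ and $u=(N\omega_{d-1})^{-1/(d-1)}$, and let $y$ range over the displacements of an optimal matching. Counting all $N^2$ pairs gives

$$E\sum(u-|y|)^+\le N^2\omega_{d-1}u^d/d=Nu/d.$$

Since $(|y|-u)^+=|y|-u+(u-|y|)^+$, for large $N$ we have

$$E\sum(|y|-u)^+\le Nu\cdot O(\log d/d),\tag{10}$$

with a universal constant.

**Theorem 6.** *For $d\ge4$ and $q\ge2$, with a universal constant in the error term,*

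$$\Psi(d,q)\le\omega_d^{-1/d}\bigl(g(q)+O(\log d/d)\bigr).$$

*Proof.* Fix $d$ and $q$, and let $n\to\infty$. We may assume that $q$ divides $n$. Choose the integer $N$ so that $\theta:=N/n$ satisfies $\theta\sim u/d^2$, with $u$ as above. Then

$$u\sim\Bigl(\frac{d^2}{n\omega_{d-1}}\Bigr)^{1/d}\le(2d^2)^{1/d}(n\omega_d)^{-1/d}.\tag{11}$$

*Step 1: runs and target steps.* If $q<2d$, put $\ell=1$. Otherwise let $\ell$ be the power of two with $d\le q/\ell<2d$. Divide the positions $1,\dots,q$ into consecutive *runs* of length $\ell$, followed possibly by one shorter run. There are at most $2d$ runs. Write $\ell_j$ for the length of run $j$.

For each leg $k$ define a number $\tilde w_k$ between $0$ and $w_k$ as follows.

- If the leg joins two runs, $\tilde w_k=w_k$.
- If it lies inside a run of length $\ell$, then $\tilde w_k$ is the point closest to $0$ in the interval spanned by the values $w_{k'}$ of the legs inside that run.
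- If it lies inside the shorter run, $\tilde w_k=0$.

The function $\sqrt{1-w^2}$ has total variation 2 on $[-1,1]$. Replacing $w_k$ by $\tilde w_k$ therefore increases $\sum_k\sqrt{1-w_k^2}$ by at most $3\ell$, and not at all if $\ell=1$. Hence

$$\sum_k\sqrt{1-\tilde w_k^2}\le q\bigl(g(q)+3/d\bigr).\tag{12}$$

The target radial step of leg $k$ is $b_k=-u\tilde w_k/\sqrt{1-\tilde w_k^2}$. Since $w_k\tilde w_k\ge\tilde w_k^2$,

$$\sqrt{b_k^2+u^2}+w_kb_k=u\,\frac{1-w_k\tilde w_k}{\sqrt{1-\tilde w_k^2}}\le u\sqrt{1-\tilde w_k^2}.$$

It follows that

$$c_k(\xi,y)\le u\sqrt{1-\tilde w_k^2}+2|\xi-b_k|+(|y|-u)^+.\tag{13}$$

*Step 2: layers.* Allot $n\ell_j/q$ sample points to run $j$, according to their indices. Sort them by first coordinate and cut them into layers $1,2,\dots$ of $N$ points each, leaving out any remainder. The lateral coordinates of different layers are independent uniform samples in $[0,1]^{d-1}$.

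Put $\theta_j=q\theta/\ell_j$, and give layer $i$ of run $j$ the *nominal height* $i\theta_j$. The first coordinate of each of its points differs from this height by at most $\theta_j+\varepsilon_n$. Here $\varepsilon_n$ is the largest deviation from uniformity among the empirical distribution functions of the first coordinates of the runs. It satisfies $E[\varepsilon_n]=O(n^{-1/2})=o(u)$.

*Step 3: bundles of layers.* For a run of length $\ell>1$, the internal legs share one target $b_k$. Choose an odd integer $B_j$ with $|B_j\theta_j-b_k|\le\theta_j$. For any other run take $B_j=1$; the same inequality then holds for its internal legs. In all cases $B_j$ is coprime to $\ell_j$.

For $a\in\mathbb Z$, let *bundle* $a$ use the following layers at the successive positions of run $j$:

$$(a+a_j)\ell_j+iB_j,\qquad i=0,\dots,\ell_j-1.$$

By coprimality, each integer has this form for exactly one pair $(a,i)$. Thus every layer belongs to exactly one bundle.

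Increasing $a$ by one raises all nominal heights by $q\theta$, and increasing $a_j$ by one does the same for run $j$ alone. Starting from $a_1=0$, we can therefore choose the integers $a_j$ so that every leg $k$ joining two runs has a nominal step within $q\theta$ of $b_k$, in all bundles.

The integers $B_j$ and $a_j$ remain bounded as $n\to\infty$, and run $j$ has $\lfloor\ell_j/(q\theta)\rfloor$ layers. Hence all but boundedly many layers belong to bundles whose $q$ layers all exist. The points outside these bundles number $O(N)=o(n)$. By Few's bound they can be grouped at cost $o(n^{1-1/d})$.

*Step 4: matching.* In each complete bundle, match successive layers optimally by their lateral coordinates. Composing these matchings divides the bundle into $N$ ordered $q$-tuples.

Consider $\sum_k|\xi_k-b_k|$ for one tuple. Apart from $\varepsilon_n$, each run contributes at most $q\theta$ through its internal nominal steps, $q\theta$ through the leg joining it to the next run, and $2q\theta$ through deviations from nominal heights. Therefore

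$$\sum_k|\xi_k-b_k|\le8dq\theta+2q\varepsilon_n.$$

Sum (13) over all tuples, and use (10), (12) and $\theta\sim u/d^2$. This gives

$$E[F_n]\le nu\bigl(g(q)+19/d+O(\log d/d)\bigr)+o(n^{1-1/d}).$$

The theorem follows from (11). ∎

*Remark.* The ratios $-w_k/\sqrt{1-w_k^2}$ are the slopes of a semicircle. If radial position is plotted against cumulative lateral distance, an ideal route with large $q$ traces a semicircle of diameter $qu$. Its excess is its arc length $\pi qu/2$ minus twice its mean height, which leaves $\pi qu/4$.

## 5. On the tightness of the lower bounds

**5.1. High dimensions.** We can now state the main result.

**Theorem 7.** *There is a universal constant $A'$ such that, under the assumptions of Section 2.1, for all $d\ge4$, all $q\ge2$ and both criteria,*

$$g(q)-A'\frac{\log d}{d}\ \le\ \omega_d^{1/d}\kappa_-\ \le\ \omega_d^{1/d}\kappa_+\ \le\ g(q)+A'\frac{\log d}{d}.$$

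*In particular, $\kappa_\pm\sim g(q)\sqrt{d/2\pi e}$ as $d\to\infty$, uniformly in $q$.*

*Proof.* The lower bound follows from Theorems 1 and 2 and $\omega_{d-1}\le d\omega_d/2$. The upper bound follows from Theorems 4 and 6. For the last assertion, use Stirling's formula and

$$g(q)\ge\frac1q\sum_k(1-w_k^2)=\frac23(1-q^{-2})\ge\frac12.\qquad∎$$

The table compares the multipliers of $\sqrt{d/2\pi e}$.

| $q$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Lower bound of [4] | 0.333 | 0.333 | 0.333 | 0.333 | 0.333 |
| True value $g(q)$ | 0.500 | 0.629 | 0.683 | 0.759 | 0.785 |
| Tour partitioning (9) | 0.500 | 0.667 | 0.750 | 0.900 | 1.000 |

These multipliers enter the system time raised to the power $d$. For each $q\ge3$, the system time given by (9) thus exceeds the optimum by a factor exponential in $d$. For large $d$, the policies of Section 4 are within a factor $d^{O(1)}$ of optimal in heavy traffic, uniformly in $q$.

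**5.2. The plane.** We have $(1-1/q)^2\le(1-q^{-2})^3$ for $q\ge2$. By Theorem 3(ii), the system time given by (9) is within a factor $81\beta^2/5\approx8.4$ of optimal for every $q$. For large $q$, Theorem 3(iii) reduces this factor to about $5.7$.

For $q=2$ and $q=3$ our bounds are weaker than (1). At $q=2$ this cannot be avoided. Let

$$\mu=\frac{2+\sqrt2+5\log(1+\sqrt2)}{15}=0.5214\ldots$$

be the mean distance between two independent uniform points in the unit square.

**Proposition 1.** *Let $q=2$ and $m=v=1$, with constant service times and uniform demand on a unit square. For the criterion $T_B$,*

$$\frac1{18\pi}\le\kappa_-^2\le\kappa_+^2\le\frac{\mu^2}8<0.0340.$$

*The right side of (1) in this case is $1/(9\pi)>0.0353$.*

*Proof.* The lower bound follows from Theorems 1 and 3(i). For the upper bound, fix $\eta>0$ and divide the region into $k^2$ equal squares, where $k=\lceil(1+\eta)\mu/(2\Delta)\rceil$. Whenever a square contains two unpaired demands, pair them. Serve the pairs in order of formation, one per route.

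In the long run half the demands wait for a partner, each for a mean time $k^2/\lambda$. It remains to show that the workload $V_n$ of the queue of pairs, just after arrival $n$, satisfies $\limsup_nE[V_n]=o(k^2)$.

Let $G_l$ be the sum of $\bar s+|X_i|$ over the demands unpaired after arrival $l$. The work released at arrivals $l+1,\dots,n$ is

$$\sum_{l<i\le n}(\bar s+|X_i|)+G_l-G_n+\text{(sum of the distances within the released pairs)}.$$

Given the sequence of squares receiving arrivals, these distances are i.i.d. with mean $\mu/k$. Their number is at most $n-l$, and also at most $(n-l+k^2)/2$. Moreover,

$$\bar s+\bar r+\frac\mu{2k}-\frac1\lambda\le-4\sigma,\qquad\text{where }\sigma=\frac{\eta\Delta}{4(1+\eta)}.$$

Apply Kingman's bound separately to the centered radial distances, pair distances and interarrival times. Since $\sigma$ has order $1/k$, we get

$$E[V_n]\le O(k)+E\max_{l\le n}\bigl(G_l-G_n-\sigma(n-l)\bigr).$$

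As $G_l=O(k^2)$, only $O(k^3)$ values of $l$ matter in this maximum.

The set of squares holding an unpaired demand performs a simple random walk on $\{0,1\}^{k^2}$. Its law approaches the uniform law on the appropriate parity class. For large $l$ it is therefore at most three times the uniform law on all subsets. Under the latter law, $G_l$ is a sum of $k^2$ independent bounded variables, with a mean that does not depend on $l$. Hoeffding's inequality and a union bound show that the expected maximum is $O(k\sqrt{\log k})$ for large $n$.

Thus $\lambda T_B\le k^2/2+o(k^2)$. Let $\Delta\downarrow0$ and then $\eta\downarrow0$. ∎

*Remark.* This policy follows the decision rules P1 and P2 of [4]. We have not checked the smoothness condition P3 used there, so the example refutes (1) for the class of policies without that condition.

## 6. An extension to static routing

Let $L_n$ be the least total length of routes of capacity $q$ serving $X_1,\dots,X_n$. For fixed $q$ its leading term is the radial cost [10]. Our arguments also control the next term.

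**Theorem 8.** *Fix $d\ge2$ and $q\ge2$, and let $\mathcal A$ and $f$ be as in Section 2.1. As $n\to\infty$, every limit point of*

$$\frac{E[L_n]-2n\bar r/q}{n^{1-1/d}\int f^{1-1/d}}$$

*lies between $2^{1/d}K(d,q)$ and $\Psi(d,q)$. For $d\ge4$ it therefore equals $\omega_d^{-1/d}\bigl(g(q)+O(\log d/d)\bigr)$, uniformly in $q$. For $d=2$ and sufficiently large $q$ it exceeds $0.301$.*

*Proof.* For the upper bound, route each cell separately and use (6) and (7) with $P=n$ and $h=1$.

For the lower bound, apply Lemma 4 to an optimal solution, with $W_i=\{1,\dots,i-1\}$ and $\delta=E[L_n]/n-2\bar r/q$. The upper bound shows that $\delta\to0$, and we have $N_C\le np_C/2$. Let $n\to\infty$ and then $\eta\downarrow0$. The final assertions follow from Theorems 2, 3 and 6. ∎

## 7. Conclusions

In high dimensions, a capacity $q$ multiplies the heavy traffic constant of the DTRP by $g(q)$. The factor is the same for both criteria and for all the arrival, service and location distributions considered here. It tends to $\pi/4$ rather than 1 because a route of any capacity can use its local travel to cover part of the trip to and from the depot.

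Several questions remain. Theorem 7 leaves a factor polynomial in $d$ in the system time, and it does not show that $\kappa_-=\kappa_+$. In the plane the optimal constant is still unknown, and our bounds neither confirm nor refute (1) at $q=3$.
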